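# Generic monotone links can be estimated at the detection boundary

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the additive single index model with a Gaussian design in $\mathbb R^p$, an $s$-sparse index, independent noise, and an increasing link of at most linear growth. We show that a generic link can be estimated consistently as soon as $\tau=s\log(1+\sqrt p/s)/n\to0$, and that this condition is necessary. It is the condition for detecting a signal at all, and without sparsity it reads $p=o(n^2)$. The noise law is unknown and arbitrary. The design covariance is unknown, with eigenvalues bounded away from zero and infinity. Generic means that the link is not affine and that two entire functions attached to it have no common zero. Every non-affine link is generic for almost every location and scale of the index. When the covariance is known and the noise is Gaussian with unknown bounded variance, genericity is not needed and we obtain squared $L^2$ risk of order $\min\{1,\tau+1/\log n\}$. This rate is minimax for identity covariance and $n=O(s\log(ep/s))$.

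**Keywords and phrases:** Monotone single index models, link estimation, detection boundary, blind deconvolution, sparsity.

## 1. Introduction

A single index model has two unknowns, a direction in $\mathbb R^p$ and a function on the real line. They are usually estimated in that order, so the one dimensional unknown inherits the sample size requirement of the high dimensional one. We ask whether this is necessary in the additive monotone model

$$Y=f(\boldsymbol X^\top\boldsymbol\beta^*)+\varepsilon. \tag{1.1}$$

Here $\boldsymbol X\sim\mathcal N(0,\boldsymbol\Sigma)$, the noise $\varepsilon$ is independent of $\boldsymbol X$, and $f$ is increasing in the weak sense. The vector $\boldsymbol\beta^*$ has at most $s\le p$ non-zero entries and is scaled so that $\boldsymbol X^\top\boldsymbol\beta^*\sim\mathcal N(0,1)$.

Neykov [16] analyzed LASSO followed by isotonic regression in this model. For Lipschitz links and Gaussian noise he bounded the squared in-sample error by $n^{-2/3}+s\log p/n$, up to a logarithm in the first term. Prediction requires knowledge of $\boldsymbol\beta^*$, and already in the linear model this takes $n\gg s\log(ep/s)$ observations. But the link is often of interest by itself. It tells us whether the response saturates or has a threshold, and how much variance the covariates explain.

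We show that the sample size needed for the link is governed by

$$\tau:=\frac{s\log(1+\sqrt p/s)}{n}. \tag{1.2}$$

This is the quantity that governs testing whether $Y$ depends on $\boldsymbol X$ at all. For $s\ge\sqrt p$ it is of order $\sqrt p/n$.

### 1.1. Contributions

Throughout, links grow at most linearly and $\boldsymbol\Sigma$ has eigenvalues bounded away from zero and infinity. Our procedures use $s$ and one constant $L$ describing the model class.

The first result concerns **unknown noise and unknown covariance**. If $\tau\to0$, a single estimator is consistent under every noise law for every non-affine *coprime* link (Theorem 3.2). No smoothness of $f$ and no moments of $\varepsilon$ are required. Every non-constant link is coprime for almost every location and scale of the index (Proposition 3.3). Conversely, if $\tau$ stays bounded away from zero, any two links can be confused under suitable fixed noise laws (Theorem 3.5).

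In particular, without sparsity a generic link can be recovered when $\sqrt p\ll n\ll p$, although the direction used by the estimator is then asymptotically uncorrelated with the true index. Nonlinearity is essential. For linear links with unknown covariance, even the slope cannot be estimated uniformly consistently when $s=p\ge n^{1+\epsilon}$ [13, 21].

The second result concerns **Gaussian noise of unknown variance and known covariance**. For all increasing links in our class we obtain squared error

$$\min\Big\{1,\ \tau+\frac1{\log n}\Big\} \tag{1.3}$$

up to a constant (Theorem 4.1). When $\boldsymbol\Sigma=\mathbf I$ and $n=O(s\log(ep/s))$, this is the minimax rate, even over Lipschitz links (Theorem 4.2). Thus, without sparsity, the optimal rate stays at $1/\log n$ from $p\asymp n$ all the way to $p\asymp n^2/\log^2n$.

### 1.2. Related work

Monotone single index models are studied in fixed dimension in [3], and under sparsity in [7, 16]. In these works the index is estimated consistently. The closest result to ours is that of Sawaya, Uematsu and Imaizumi [18], which builds on [4]. They assume that $p/n$ converges to a positive constant and deconvolve the error of a pilot index. For links with $k$ derivatives they obtain the rate $(\log n)^{-k/2}$ on compact intervals. Their responses need not be additive, but their pilot has non-vanishing correlation with the true index. We know of no earlier consistency result for an unknown link, with unknown noise, when $n=o(s\log(ep/s))$.

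Scalar quantities are known to be accessible with so few observations. Detection boundaries were found in [12] for linear regression and in [14] for single index models. Signal strength and noise level are estimated in [10, 13, 21]. Our threshold level is the one used for quadratic functionals in [6].

If the noise law is known, a monotone link can be recovered from the marginal law of $Y$. This is uncoupled isotonic regression [2, 5, 17], which is closely related to Wasserstein deconvolution [8]. If the noise law is unknown, the marginal law of $Y$ cannot separate signal from noise.

Our estimating equation is the cross relation of multichannel blind deconvolution [22], where coprimality of two polynomials is the classical identifiability condition. Entire characteristic functions were used in [11] to deconvolve multivariate signals under unknown noise. The exceptional role of linear Gaussian models is familiar from measurement error problems [19]. The arguments of [11, 19] use the full joint law of two dependent observables. Here the dependence may vanish as $n$ grows, and we use only its first order term, which is known up to an unknown factor.

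### 1.3. Notation

We write $Z,G$ for independent standard normal variables, and $\varphi,\Phi$ for their density and distribution function. Put $\|g\|_\gamma^2=\mathbb Eg(Z)^2$. Links equal almost everywhere are identified. An increasing $g$ is determined by the law of $g(Z)$. For increasing $f$ and $g$, the distance $\|f-g\|_\gamma$ equals the Wasserstein distance $W_2$ between the laws of $f(Z)$ and $g(Z)$.

Fix $L\ge2$ and define

$$\mathcal F_L=\{g\text{ increasing}:\ |g(z)|\le L(1+|z|)\},\qquad \mathcal G_L=\{g\in\mathcal F_L:\ \mathbb Eg(Z)=0,\ \mathbb EZg(Z)\ge1/L\}.$$

Both classes are compact for $\|\cdot\|_\gamma$, by Helly's theorem and dominated convergence. The centering in $\mathcal G_L$ moves the intercept into the noise. Every centered non-constant increasing link of at most linear growth lies in $\mathcal G_L$ for some $L$. For $g\in\mathcal F_L$ define the entire functions

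$$A_g(t)=\mathbb Ee^{itg(Z)},\qquad B_g(t)=\mathbb EZe^{itg(Z)}.$$

The unadorned norm $\|\cdot\|$ is that of $L^2[0,1]$. Constants $c,C$, and those hidden in $\lesssim$, depend only on $L$ unless stated otherwise. We assume $n\ge3$. Since $n\tau\ge\log2$, the condition $\tau\to0$ forces $n\to\infty$.

### 1.4. Organization

Section 2 describes the procedure. Section 3 treats unknown noise, and Section 4 gives the rates for Gaussian noise. Section 5 lists what remains open. Proofs not given in the text are in the appendices.

## 2. Background and methodology

We observe $n$ independent samples from (1.1) under the following condition.

**Assumption 2.1** (Design). *We have $L^{-1}\mathbf I\preceq\boldsymbol\Sigma\preceq L\mathbf I$. The support $S$ of $\boldsymbol\beta^*$ has at most $s$ elements, and $\boldsymbol\beta^{*\top}\boldsymbol\Sigma\boldsymbol\beta^*=1$.*

Take three disjoint subsamples $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of size $m=\lfloor n/3\rfloor$. Given a vector $\boldsymbol\xi_i\in\mathbb R^p$ computed from each observation, let $\widehat{\boldsymbol\mu}^{(l)}$ be its average over $\mathcal D_l$. Put

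$$\widehat S=\{j:|\widehat\mu^{(1)}_j|\ge\lambda\},\qquad \lambda=C_0\sqrt{\frac{\log(1+\sqrt p/s)}{m}}\;\mathbb 1(s\le\sqrt p), \tag{2.1}$$

where $C_0$ is a sufficiently large constant.

- **Step I.** Apply (2.1) with $\boldsymbol\xi_i=\tanh(Y_i)\boldsymbol X_i$. Let $\mathbf w$ equal $\widehat{\boldsymbol\mu}^{(2)}$ on $\widehat S$ and zero elsewhere. Set $\overline{\boldsymbol\beta}=\mathbf w/\|\mathbf w\|_2$, or any unit vector if $\mathbf w=0$.

- **Step II.** Compute
$$\widehat A(t)=\frac1m\sum_{j\in\mathcal D_3}e^{itY_j},\qquad \widehat B(t)=\frac1m\sum_{j\in\mathcal D_3}(\boldsymbol X_j^\top\overline{\boldsymbol\beta})e^{itY_j},\qquad \eta=m^{-1/4}\|\widehat B\|^{1/2}.$$
Call $g\in\mathcal G_L$ *feasible* if
$$\min_{c\in\mathbb R}\|\widehat BA_g-c\widehat AB_g\|\le\eta. \tag{2.2}$$
Let $\widehat f$ be a feasible link minimizing
$$J(g)=\sum_{t\in\mathbb C:\,A_g(t)=0}e^{-|t|},$$
where zeros are counted with multiplicity. If no link is feasible, return any element of $\mathcal G_L$.

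By Lemma A.2, $J$ is continuous and the feasible set is compact. All optimizers are chosen measurably.

To motivate the procedure, let $\kappa$ be the characteristic function of $\varepsilon$, and let $\rho=\overline{\boldsymbol\beta}^\top\boldsymbol\Sigma\boldsymbol\beta^*$. Given $\overline{\boldsymbol\beta}$, the variable $\boldsymbol X^\top\overline{\boldsymbol\beta}-\rho\boldsymbol X^\top\boldsymbol\beta^*$ is centered and independent of $Y$. Hence, conditionally on $\overline{\boldsymbol\beta}$,

$$\mathbb E\widehat A=A_f\kappa,\qquad \mathbb E\widehat B=\rho B_f\kappa. \tag{2.3}$$

The noise cancels from the ratio, and the sampling errors are of order $n^{-1/2}$. So we learn $B_f/A_f$ up to a constant factor whenever $\rho\gg n^{-1/2}$. Step I only has to achieve this very weak correlation.

If $A_f$ and $B_f$ have no common zero, the poles of the ratio are exactly the zeros of $A_f$. The penalty $J$ excludes candidates with superfluous zeros. The zeros determine the law of $f(Z)$ up to a Gaussian convolution factor, and Lemma 3.7 below removes this last ambiguity for non-affine links.

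## 3. Unknown noise and unknown covariance

**Definition 3.1.** *A link $f$ is coprime if $A_f$ and $B_f$ have no common zero in $\mathbb C$.*

Adding a constant to $f$ does not affect this property.

**Theorem 3.2.** *Suppose Assumption 2.1 holds and $\tau\to0$. Let $\mathcal K\subset\mathcal G_L$ be a compact set of non-affine coprime links, and let $\mathcal T$ be a tight family of laws on $\mathbb R$. Then for every $\delta>0$,*

$$\sup\mathbb P\big(\|\widehat f-f\|_\gamma>\delta\big)\to0.$$

*The supremum is over $f\in\mathcal K$, noise laws in $\mathcal T$, and all $\boldsymbol\beta^*,\boldsymbol\Sigma$ allowed by Assumption 2.1.*

The estimator does not depend on $\mathcal K$, $\mathcal T$ or $\boldsymbol\Sigma$. One may take $\mathcal K$ and $\mathcal T$ to be singletons. In particular, $\|\widehat f\|_\gamma^2$ consistently estimates the explained variance. The next result shows that coprimality fails only exceptionally.

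**Proposition 3.3.** *Let $g$ be non-constant and increasing, with at most linear growth. For all but countably many $a>0$, the link $z\mapsto g(az+b)$ is coprime for all but countably many $b\in\mathbb R$. In particular it is coprime for Lebesgue almost every $(a,b)$.*

**Remark 3.4.** Coprimality can also be checked directly.

1. If $f$ takes two values $y_0<y_1$, then $B_f(t)=0$ forces $e^{ity_0}=e^{ity_1}$, and so $A_f(t)\neq0$.
2. For Lipschitz $f$, Gaussian integration by parts gives $B_f(t)=it\,\mathbb Ef'(Z)e^{itf(Z)}$. Suppose $f$ vanishes on a non-degenerate interval and has slope one elsewhere. At a zero $t\ne0$ of $B_f$ we then have $A_f(t)=\mathbb P(f(Z)=0)>0$. This covers every shifted ReLU, and the soft thresholding link in Figure 1(a) of [16].

The condition $\tau\to0$ cannot be weakened, even if there are only two candidate links and $\boldsymbol\Sigma$ is known.

**Theorem 3.5.** *Let $f_0\ne f_1$ belong to $\mathcal G_L$, and let $\tau_0>0$. There are centered sub-Gaussian noise laws $Q_0,Q_1$, depending only on $f_0,f_1,\tau_0$, with the following property. If $\boldsymbol\Sigma=\mathbf I$ and $\tau\ge\tau_0$, every estimator $\widetilde f$ satisfies*

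$$\max_{j\in\{0,1\}}\ \sup_{\boldsymbol\beta^*}\ \mathbb P_{f_j,Q_j,\boldsymbol\beta^*}\Big(\|\widetilde f-f_j\|_\gamma\ge\tfrac12\|f_0-f_1\|_\gamma\Big)\ge\frac14,$$

*where the supremum is over $s$-sparse unit vectors.*

Coprimality can be exchanged for a condition on the noise. Call a law *zero-free* if its characteristic function extends from $(0,\infty)$ to a holomorphic function without zeros on $\{\operatorname{Re}t>0\}$. Gaussian, Laplace, logistic, gamma and symmetric stable laws are zero-free. So are their translates and convolutions.

**Proposition 3.6.** *Let $\mathcal T$ be a known, weakly compact family of zero-free laws. In Step II, additionally require that $\|\widehat A-A_g\kappa'\|\le m^{-1/4}$ for the characteristic function $\kappa'$ of some member of $\mathcal T$. For this estimator and this $\mathcal T$, Theorem 3.2 holds for every compact set $\mathcal K\subset\mathcal G_L$ of non-affine links, coprime or not.*

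Both consistency results rest on the following rigidity statement.

**Lemma 3.7.** *Let $f,g\in\mathcal G_L$, with $f$ non-affine. Suppose that $B_fA_g=cA_fB_g$ on $\mathbb C$ for some real $c$. Suppose also that $A_f$ and $A_g$ have the same zeros, with multiplicities. Then $f=g$.*

*Proof.* Both $A_f$ and $A_g$ have order at most two, and both links are centered. Hadamard's factorization theorem therefore gives $A_g(t)=A_f(t)e^{-vt^2/2}$, where $v=\|g\|_\gamma^2-\|f\|_\gamma^2$. If $v=0$, then $f(Z)$ and $g(Z)$ have the same law and we are done.

Suppose $v\ne0$. We show that both links are affine, which is a contradiction. Since $B_f'(0)=i\mathbb EZf(Z)\ne0$, we have $c\ne0$. Exchanging $f$ and $g$ if necessary, assume $v>0$. Then

$$A_g(t)=A_f(t)e^{-vt^2/2},\qquad cB_g(t)=B_f(t)e^{-vt^2/2}. \tag{3.1}$$

Define

$$F(y)=\mathbb E\,\Phi\Big(\frac{y-f(Z)}{\sqrt v}\Big),\qquad H(y)=-\frac1c\,\mathbb E\,Z\,\Phi\Big(\frac{y-f(Z)}{\sqrt v}\Big).$$

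Because $|\Phi(x+ix')|\le1+|x'|e^{x'^2/2}$ for real $x,x'$, both functions are entire of order at most two.

By the first identity in (3.1), $F$ is the distribution function of $g(Z)$, and $F'>0$ on $\mathbb R$. Thus $u=\Phi^{-1}\circ F$ is the inverse of $g$. By the second identity and uniqueness of Fourier transforms of signed measures,

$$H(y)=-\mathbb E\,Z\mathbb 1(g(Z)\le y)=\varphi(u(y)),\qquad y\in\mathbb R.$$

Differentiating gives $H'=-uF'$ on $\mathbb R$. Hence $u=-H'/F'$ extends meromorphically to $\mathbb C$, and $H=(2\pi)^{-1/2}e^{-u^2/2}$ away from its poles.

A pole of $u$ would be an essential singularity of $H$, so $u$ is entire. Since $H$ has order at most two, $u^2$ is a polynomial of degree at most two. By Liouville's theorem $u$ is affine. Thus $g(Z)$ is Gaussian, and by (3.1) so is $f(Z)$. Both links are affine. □

## 4. Rates for Gaussian noise

In this section $\boldsymbol\Sigma$ is known and $\varepsilon\sim\mathcal N(0,\sigma^2)$, with $\sigma\le L$ unknown. The link is any element of $\mathcal F_L$.

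Let $T$ be a square integrable random variable, and let $g$ be the increasing function for which $g(Z)$ has the law of $T$. Define $\Upsilon(T)=\mathbb EZg(Z)$. This depends only on the law of $T$, and we also apply $\Upsilon$ to laws. By the rearrangement inequality, $\Upsilon(T)$ is the largest covariance between $T$ and a standard normal variable, over all couplings.

Monotonicity of $f$ gives $\mathbb E\,Y\boldsymbol X^\top\boldsymbol\beta^*=\Upsilon(f(Z))$. This number can be estimated without estimating $\boldsymbol\beta^*$, and it tells us how much Gaussian noise to remove from the law of $Y$.

- **Step I′.** Apply (2.1) with $\boldsymbol\xi_i=Y_i\boldsymbol\Sigma^{-1}\boldsymbol X_i$. Let $\mathbf P$ be the coordinate projection on $\widehat S$, and put
$$\widehat Q=\widehat{\boldsymbol\mu}^{(2)\top}(2\mathbf P\boldsymbol\Sigma-\mathbf P\boldsymbol\Sigma\mathbf P)\widehat{\boldsymbol\mu}^{(3)}.$$

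- **Step II′.** Let $h=2L/\sqrt{\log n}$. Consider pairs $(\nu,w)$, where $\nu$ is a law on $n^{-1}\mathbb Z\cap[-n,n]$ with fourth moment at most $20L^4$, and $w\in n^{-1}\mathbb Z\cap[0,L^2]$. Call the pair *admissible* if
$$\int_0^{1/h}\Big|\widehat A(t)-e^{-wt^2/2}\int e^{itx}\nu(dx)\Big|\,dt\le n^{-1/3}. \tag{4.1}$$
Let $(\widehat\nu,\widehat w)$ maximize
$$\min\{\Upsilon(\nu)^2,\widehat Q\}+w/8 \tag{4.2}$$
over admissible pairs, and take $(\delta_0,0)$ if there are none. Let $\widehat f$ be the increasing function with $\widehat f(Z)\sim\widehat\nu$.

The functional $\Upsilon$ is non-negative and concave in $\nu$ (Lemma A.3). Step II′ therefore amounts to one finite dimensional convex program for each value of $w$.

**Theorem 4.1.** *Suppose Assumption 2.1 holds, $\boldsymbol\Sigma$ is known, $f\in\mathcal F_L$, and $\varepsilon\sim\mathcal N(0,\sigma^2)$ with $\sigma\le L$. Then*

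$$\mathbb E\|\widehat f-f\|_\gamma^2+\mathbb E|\widehat w-\sigma^2|\le C\min\Big\{1,\ \tau+\frac1{\log n}\Big\}.$$

**Theorem 4.2.** *Let $\boldsymbol\Sigma=\mathbf I$ and $n\le Ks\log(ep/s)$. There is $c_K>0$, depending only on $K$, such that every estimator $\widetilde f$ satisfies*

$$\sup\mathbb E\|\widetilde f-f\|_\gamma^2\ge c_K\min\Big\{1,\ \tau+\frac1{\log n}\Big\}.$$

*The supremum is over increasing $2$-Lipschitz links with $f(0)=0$, $s$-sparse unit vectors $\boldsymbol\beta^*$, and noise $\mathcal N(0,\sigma^2)$ with $1\le\sigma\le2$.*

Deconvolution resolves a law only to $W_2$ accuracy $h$. Using only that $\Upsilon$ is Lipschitz for $W_2$ would determine $\sigma^2$ to accuracy $h$, whereas we need $h^2$. The following inequality supplies the missing factor.

**Proposition 4.3.** *Let $T$, $G$ and $\Delta$ be independent, with $\mathbb ET^2<\infty$, $\mathbb E\Delta=0$ and $\mathbb E\Delta^4<\infty$. For $v>0$ put $V=T+\sqrt vG$. Then*

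$$\Upsilon(V+\Delta)-\Upsilon(V)\le4\big[\Upsilon(V)-\Upsilon(T)\big]\,\mathbb E\Big[\frac{\Delta^2}v+\frac{\Delta^4}{v^2}\Big].$$

*Proof of Theorem 4.1.* The loss is bounded by a constant, so we may assume $\tau\le1$.

*The signal strength.* The mean of $\boldsymbol\xi_i$ is $\boldsymbol\mu=\Upsilon(f(Z))\boldsymbol\beta^*$. Given $\mathcal D_1$, the mean of $\widehat Q$ is

$$\Upsilon(f(Z))^2-\boldsymbol\mu^\top(\mathbf I-\mathbf P)\boldsymbol\Sigma(\mathbf I-\mathbf P)\boldsymbol\mu.$$

The matrix defining $\widehat Q$ has bounded operator norm and rank at most $|\widehat S|$. The two averages are independent, with covariance at most $C\mathbf I/n$. So the conditional variance of $\widehat Q$ is at most $C(1/n+|\widehat S|/n^2)$. Lemma A.1 now gives

$$\mathbb E\big|\widehat Q-\Upsilon(f(Z))^2\big|\lesssim\tau+n^{-1/2}. \tag{4.3}$$

*An admissible pair near the truth.* Round $f(Z)$ and $\sigma^2$ toward zero onto their grids, obtaining $T_0$ and $w_0$. Then $\mathbb ET_0^4\le20L^4$, $W_2(T_0,f(Z))\lesssim1/n$ and $|w_0-\sigma^2|\le1/n$.

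For this pair, the left side of (4.1) has expectation at most $C\sqrt{\log n/n}$. The pair is therefore admissible except with probability $Cn^{-1/6}\sqrt{\log n}\lesssim1/\log n$. From now on we fix data for which it is admissible. Let $T_1\sim\widehat\nu$, and put

$$\Upsilon_j=\Upsilon(T_j),\qquad v=|\widehat w-w_0|,\qquad d=|\widehat Q-\Upsilon_0^2|.$$

*Deconvolution.* Let $\zeta$ have density proportional to $(\sin(x/6)/x)^6$. It is symmetric, it has a finite fourth moment, and its characteristic function vanishes outside $[-1,1]$. All sums below have independent terms.

Set $(U,V)=(T_0,T_1+\sqrt vG)$ if $\widehat w>w_0$, and $(U,V)=(T_1,T_0+\sqrt vG)$ otherwise. Both pairs satisfy (4.1), and $e^{L^2/(2h^2)}=n^{1/8}$. By Fourier inversion, for $j=1,2$ the densities of $U+jh\zeta$ and $V+jh\zeta$ differ by at most $n^{-1/5}$ everywhere.

A maximal coupling of two densities $p_0,p_1$ shows that $W_2^2\le2\int x^2|p_0-p_1|$. Split this integral at $|x|=n^{1/25}$ and use the fourth moment bounds. We get

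$$W_2(U+jh\zeta,\,V+jh\zeta)\le\delta:=Cn^{-1/25},\qquad j=1,2. \tag{4.4}$$

In particular,

$$W_2(T_0,T_1)\le\sqrt v+Ch+\delta. \tag{4.5}$$

*The noise level.* Optimality in (4.2) gives

$$\min\{\Upsilon_1^2,\widehat Q\}+\widehat w/8\ge\Upsilon_0^2-d+w_0/8.$$

If $\widehat w\le w_0$, this implies $v\le16d$. If $\widehat w>w_0$, it implies

$$\Upsilon_0^2-\Upsilon_1^2\le d+v/8. \tag{4.6}$$

In the second case, suppose $v\ge C_1h^2$ for a large constant $C_1$. Proposition 4.3 with $\Delta=2h\zeta$ gives

$$\Upsilon(V+2h\zeta)\le\Upsilon(V)+\tfrac12\big[\Upsilon(V)-\Upsilon_1\big].$$

By Lemma A.3 and (4.4),

$$\begin{aligned}\Upsilon_0&\ge2\Upsilon(T_0+h\zeta)-\Upsilon(T_0+2h\zeta)\\&\ge2\Upsilon(V+h\zeta)-\Upsilon(V+2h\zeta)-3\delta\ \ge\ \tfrac12\big[\Upsilon(V)+\Upsilon_1\big]-3\delta.\end{aligned}$$

Lemma A.3 also gives $\Upsilon(V)^2\ge\Upsilon_1^2+v$. Therefore

$$(\Upsilon_0+3\delta)^2\ge\tfrac14\big[\Upsilon(V)^2+3\Upsilon_1^2\big]\ge\Upsilon_1^2+v/4.$$

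Together with (4.6), this yields $v\le8d+C\delta$.

In every case $v\lesssim d+h^2+\delta$. The theorem follows from (4.3) and (4.5). □

## 5. Discussion

Independence of the noise and monotonicity of the link allow a generic link to be recovered from a direction whose correlation with the index is barely larger than $n^{-1/2}$. Such a direction is available as soon as $\tau\to0$.

Several questions remain open. We do not know whether Theorem 3.2 holds for every non-affine link under arbitrary noise. It would if $B_f/A_f$, known up to a constant factor, always determined such a link. Theorem 3.2 gives no rate, and we do not claim that Step II can be computed efficiently. The rate (1.3) is proved sharp only for $n=O(s\log(ep/s))$; for much larger samples the index can be estimated and should be used, as in [16]. Finally, Lemma 3.7 and Proposition 3.3 both rely on the Gaussian design.

## Appendix A: Auxiliary results

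**Lemma A.1.** *Let $\boldsymbol\xi_i$ be i.i.d. with mean $\boldsymbol\mu$. Suppose that $\mathbf v^\top\boldsymbol\xi_i$ has sub-exponential norm at most $C$ for every unit vector $\mathbf v$. If $\tau\le1$, $|S|\le s$ and $C_0$ is large enough, then*

$$\mathbb E\|\boldsymbol\mu_{S\setminus\widehat S}\|_2^2\lesssim\tau,\qquad \mathbb E|\widehat S|\lesssim n+n^2\tau^2.$$

The hypothesis holds in Steps I and I′, where $\mathbf v^\top\boldsymbol\xi_i$ is a product of two sub-Gaussian variables.

*Proof.* If $s>\sqrt p$, every coordinate is selected and $n\tau\ge\sqrt p\log2$. Both bounds follow.

Otherwise put $\ell=\log(1+\sqrt p/s)$, so that $\log2\le\ell\le n$. If $|\mu_j|>2\lambda$, Chebyshev's inequality gives $\mathbb P(j\notin\widehat S)\le C/(m\mu_j^2)$. Hence $\mu_j^2\,\mathbb P(j\notin\widehat S)\le4\lambda^2+C/m$ for every $j$. Summing over $S$ proves the first bound.

At most $4\|\boldsymbol\mu\|_2^2/\lambda^2\lesssim n$ coordinates have $|\mu_j|\ge\lambda/2$. By Bernstein's inequality, each of the others is selected with probability at most

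$$2e^{-cm\min(\lambda,\lambda^2)}\le2e^{-2\ell}\le2s^2/p.$$

Since $s\lesssim n\tau$, the second bound follows. □

**Lemma A.2.** *If $g_k\to g$ in $\mathcal F_L$, then $A_{g_k}\to A_g$ and $B_{g_k}\to B_g$ locally uniformly on $\mathbb C$, and $J(g_k)\to J(g)<\infty$.*

*Proof.* The first claim follows from dominated convergence. Throughout $\mathcal F_L$ we have $A_g(0)=1$ and $|A_g(t)|\le2e^{L|t|+L^2|t|^2/2}$. By Jensen's formula, $A_g$ has at most $C(1+r^2)$ zeros in $\{|t|\le r\}$. The tails of the series defining $J$ are thus uniformly small. On any disc whose boundary contains no zero of $A_g$, the zeros converge with multiplicity, by Hurwitz's theorem. □

**Lemma A.3.** *Let $I=\varphi\circ\Phi^{-1}$, and let $T,T'$ be square integrable.*

1. *$|\Upsilon(T)-\Upsilon(T')|\le W_2(T,T')$.*
2. *$\Upsilon$ is positively homogeneous, and $\Upsilon(T+T')\le\Upsilon(T)+\Upsilon(T')$ under any coupling.*
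3. *If $T,T'$ are independent, then $\Upsilon(T+T')^2\ge\Upsilon(T)^2+\Upsilon(T')^2$.*
4. *$\Upsilon(T)=\int I(F_T(y))\,dy$, where $F_T$ is the distribution function of $T$. In particular, $\Upsilon$ is non-negative and concave in the law of $T$.*

*Proof.* Part 1 is the Cauchy–Schwarz inequality. Part 2 holds because $\Upsilon$ is a maximal covariance.

Part 3 is a form of Tanaka's inequality [20]. Write $T,T'$ as increasing functions of independent standard normals $Z_1,Z_2$. The covariance of $T+T'$ with $aZ_1+bZ_2$ is $a\Upsilon(T)+b\Upsilon(T')$. Maximize over $a^2+b^2=1$.

For part 4, integrate the identity $\mathbb EZ\mathbb 1(g(Z)>y)=I(F_T(y))$ over $y$, and note that $I''=-1/I<0$. □

## Appendix B: Proofs for unknown noise

*Proof of Theorem 3.2.* By compactness and tightness, it suffices to treat a sequence of models in which $f_n\to f\in\mathcal K$ and the noise laws converge weakly. Their characteristic functions $\kappa_n$ then converge uniformly on $[0,1]$ to a characteristic function $\kappa$.

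We first show that

$$\sqrt n\,\rho\to\infty\quad\text{in probability}. \tag{B.1}$$

In Step I the mean of $\boldsymbol\xi_i$ is $\boldsymbol\mu=\alpha_n\boldsymbol\Sigma\boldsymbol\beta^*$, where $\alpha_n=\mathbb EZ\tanh(f_n(Z)+\varepsilon)$. These numbers converge to the corresponding value $\alpha$ in the limiting model. The function $z\mapsto\mathbb E\tanh(f(z)+\varepsilon)$ is increasing and non-constant, so $\alpha>0$. This use of Chebyshev's association inequality follows [16]. Moreover,

$$\|\boldsymbol\mu_S\|_2\ge\frac{\boldsymbol\mu^\top\boldsymbol\beta^*}{\|\boldsymbol\beta^*\|_2}\ge\frac{\alpha_n}{\sqrt L}.$$

Given $\mathcal D_1$, the variable $\mathbf w^\top\boldsymbol\mu$ has variance at most $C/n$ and mean

$$\|\boldsymbol\mu_{\widehat S}\|_2^2\ge\|\boldsymbol\mu_S\|_2^2-\|\boldsymbol\mu_{S\setminus\widehat S}\|_2^2.$$

By Lemma A.1, $\mathbf w^\top\boldsymbol\mu\ge\alpha^2/(2L)$ with probability tending to one. The same lemma gives

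$$\mathbb E\|\mathbf w\|_2^2\le\|\boldsymbol\mu\|_2^2+C\,\mathbb E|\widehat S|/n\lesssim1+n\tau^2=o(n).$$

Since $\rho=\mathbf w^\top\boldsymbol\mu/(\alpha_n\|\mathbf w\|_2)$, this proves (B.1).

Next, (2.3) and a variance calculation give

$$\|\widehat A-A_{f_n}\kappa_n\|+\|\widehat B-\rho B_{f_n}\kappa_n\|=O_P(n^{-1/2}). \tag{B.2}$$

We have $\|B_f\kappa\|>0$, because $B_f'(0)\ne0$ and $\kappa(0)=1$. By (B.1) and (B.2), $\|\widehat B\|/\rho\to\|B_f\kappa\|$ in probability. Consequently $\sqrt n\,\eta\to\infty$ and $\eta/\rho\to0$ in probability.

On the real line $|A_{f_n}|,|B_{f_n}|\le1$, and also $|\rho|\le\sqrt L$. Taking $c=\rho$ in (2.2) and using (B.2), we see that $f_n$ is feasible with probability tending to one.

Suppose $\widehat f$ does not converge to $f$ in probability. Along a subsequence we can then select realizations of the data for which $\widehat f$ stays a fixed distance from $f$, the link $f_n$ is feasible, $\rho>0$, and

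$$\widehat A\to A_f\kappa,\qquad \widehat B/\rho\to B_f\kappa\quad\text{in }L^2[0,1],\qquad \eta/\rho\to0.$$

Passing to a further subsequence, $\widehat f\to g\in\mathcal G_L$ with $g\ne f$. Since $J(\widehat f)\le J(f_n)$, Lemma A.2 gives $J(g)\le J(f)$.

Divide (2.2) by $\rho$. There are real numbers $c_n$ such that

$$\big\|(\widehat B/\rho)A_{\widehat f}-c_n\widehat AB_{\widehat f}\big\|\to0.$$

They are bounded, because $\|\widehat AB_{\widehat f}\|\to\|A_f\kappa B_g\|>0$. For a limit point $c$ we obtain $\kappa\,(B_fA_g-cA_fB_g)=0$ on $[0,1]$. As $\kappa$ does not vanish near zero, analyticity gives

$$B_fA_g=cA_fB_g\quad\text{on }\mathbb C. \tag{B.3}$$

Since $f$ is coprime, every zero of $A_f$ is a zero of $A_g$ of at least the same multiplicity. The inequality $J(g)\le J(f)$ leaves no room for additional zeros. Lemma 3.7 now gives $g=f$, a contradiction. □

*Proof of Proposition 3.6.* By (B.2), the true link satisfies the additional constraint with probability tending to one. The preceding proof then applies up to (B.3). By compactness of $\mathcal T$ it also gives $A_f\kappa=A_g\kappa'$ on $[0,1]$, where $\kappa$ and $\kappa'$ belong to laws in $\mathcal T$.

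This identity extends to $\{\operatorname{Re}t>0\}$, so $A_f$ and $A_g$ have the same zeros there, with multiplicities. The symmetry $A_g(-\bar t)=\overline{A_g(t)}$ gives the same conclusion in the left half-plane. On the imaginary axis both functions are positive. Lemma 3.7 again gives $g=f$. □

*Proof of Proposition 3.3.* The function

$$M(b,v,t)=\frac1{\sqrt{2\pi v}}\int e^{itg(x)}e^{-(x-b)^2/(2v)}\,dx$$

is holomorphic for $b,t\in\mathbb C$ and $\operatorname{Re}v>0$. It satisfies the heat equation $\partial_vM=\frac12\partial_b^2M$. For $f(z)=g(az+b)$ we have

$$A_f(t)=M(b,a^2,t),\qquad B_f(t)=a\,\partial_bM(b,a^2,t).$$

Thus $f$ fails to be coprime exactly when $b$ is a multiple zero of $M(\cdot,a^2,t)$ for some $t$.

For $v>0$, the function $M(\cdot,v,t)$ is not identically zero. Indeed, up to a non-vanishing factor and a change of scale, it is the two-sided Laplace transform of $e^{itg(x)-x^2/(2v)}$. Each of its zeros therefore has finite order.

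For $j\ge2$, let $E_j$ be the set of $(b,v,t)\in\mathbb R\times(0,\infty)\times\mathbb C$ at which this order is exactly $j$. Put $P=\partial_b^{j-2}M$, which also solves the heat equation. On $E_j$ we have $P=P_b=0$ and $P_{bb}\ne0$. There, the Jacobian determinant of $(P,P_b)$ with respect to $(b,v)$ is

$$P_bP_{bv}-P_vP_{bb}=-\tfrac12P_{bb}^2\ne0.$$

By the holomorphic implicit function theorem, $E_j$ is locally contained in a graph $\{(b(t),v(t),t)\}$, with $b(\cdot)$ and $v(\cdot)$ holomorphic on a disc. Countably many such graphs cover $\bigcup_jE_j$.

On each graph, $v(\cdot)$ is either constant or takes every value at most countably often. Discard the countably many constant values. For every remaining $v=a^2$, only countably many $b$ are exceptional.

Finally, the exceptional set of pairs $(a,b)$ is the projection of a $\sigma$-compact set. It is therefore measurable, and it is null by Fubini's theorem. □

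## Appendix C: Proof of Proposition 4.3

By scaling, assume $v=1$. Let $F$ be the distribution function of $V$, and put

$$u=\Phi^{-1}\circ F,\qquad q=u'=\frac{F'}{I(F)},\qquad \bar q=\mathbb Eq(V)=\int q^2\varphi(u).$$

We prove two estimates:

$$\bar q\le2\big[\Upsilon(V)-\Upsilon(T)\big], \tag{C.1}$$

$$\mathbb Eq(V+a)\le4(1+a^2)\bar q\qquad(a\in\mathbb R). \tag{C.2}$$

*Proof of* (C.1). Write $T=g(Z)$ with $g$ increasing, and consider the event $E=\{g(Z)+G\le y\}$. Then

$$\mathbb EG\mathbb 1_E=-F'(y),\qquad \mathbb EZ\mathbb 1_E=-H(y),\qquad\text{where } H(y)=\mathbb EI(F_T(y-G)).$$

Among events of probability $F(y)$, a half-plane maximizes the length of $\mathbb E(Z,G)\mathbb 1_E$. Hence

$$H^2+F'^2\le I(F)^2.$$

This is the reverse isoperimetric inequality of [1]. It gives $q\le1$, and also

$$I(F)-H\ge\frac{F'^2}{2I(F)}=\frac{qF'}2.$$

Integrating and using Lemma A.3(4) proves (C.1).

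*Proof of* (C.2). By reflection, assume $a>0$. For $b\ge0$, call $(y,b)$ *good* if $u(y+b)^2\le u(y)^2+2$. For such a pair, $\varphi(u(y))\le e\,\varphi(u(y+b))$. The Cauchy–Schwarz inequality gives, for every $b\ge0$,

$$\int q(y+b)\,\mathbb 1\{(y,b)\text{ good}\}\,F'(y)\,dy\le\sqrt e\,\bar q. \tag{C.3}$$

Now suppose $(y,a)$ is not good, and put $r=\sqrt{u(y)^2+2}$. Since $u$ is increasing, $u(y+a)>r$. Choose $b_0<a$ with $u(y+b_0)=r$. All pairs $(y,b)$ with $0\le b\le b_0$ are good, so

$$\frac1r\le r-u(y)\le\int_0^aq(y+b)\,\mathbb 1\{(y,b)\text{ good}\}\,db. \tag{C.4}$$

Let $\Lambda=F'/(1-F)$. The function

$$e^{y^2/2}(1-F(y))=\int(1-F_T(x))\,e^{xy}\varphi(x)\,dx$$

is log-convex, so $\Lambda'\le1$. Also $\Lambda=q\,\varphi(u)/(1-\Phi(u))$, and the standard Mills ratio bounds give $x\le\varphi(x)/(1-\Phi(x))\le1+|x|$. Therefore

$$r\,q(y+a)\le\Lambda(y+a)\le\Lambda(y)+a\le2r\,q(y)+a.$$

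Divide by $r$, apply (C.4), and integrate against $F'$ over those $y$ for which $(y,a)$ is not good. By (C.3), their contribution to $\mathbb Eq(V+a)$ is at most $(2+\sqrt e\,a^2)\bar q$. The remaining $y$ contribute at most $\sqrt e\,\bar q$. This proves (C.2).

*Conclusion.* Let $\Psi(y)=\int_0^yu$. This function is convex with at most quadratic growth. Let $\Psi^*$ be its convex conjugate. Since $u(V)$ is standard normal,

$$\mathbb E\Psi^*(Z)=\mathbb E\big[Vu(V)-\Psi(V)\big]=\Upsilon(V)-\mathbb E\Psi(V).$$

Apply the inequality $zy\le\Psi(y)+\Psi^*(z)$ under the optimal coupling of $V+\Delta$ with a standard normal variable. Taylor's formula, $\mathbb E\Delta=0$ and (C.2) then give

$$\begin{aligned}\Upsilon(V+\Delta)-\Upsilon(V)&\le\mathbb E\big[\Psi(V+\Delta)-\Psi(V)\big]\\&=\mathbb E\int_0^1(1-x)\,\Delta^2q(V+x\Delta)\,dx\ \le\ 2\bar q\,\mathbb E[\Delta^2+\Delta^4].\end{aligned}$$

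Combining this with (C.1) finishes the proof. □

## Appendix D: Lower bound proofs

Throughout this appendix $\boldsymbol\Sigma=\mathbf I$. The first lemma is the usual second moment argument for detection; compare [12, 14].

**Lemma D.1.** *Let $D$ be the $\chi^2$ divergence of the joint law of $(\boldsymbol X^\top\boldsymbol\beta^*,Y)$ from the product of its marginals. Suppose $D\le\tau/15$. Then there is a prior on $s$-sparse unit vectors under which the law of the sample is within total variation distance $1/4$ of the null law. The null law has the same marginals for $\boldsymbol X$ and $Y$, and makes them independent.*

*Proof.* Put $r=\min(s,\lfloor\sqrt p\rfloor)$ and $b=\lfloor p/r\rfloor$. Considering the cases $s\le\sqrt p$ and $s>\sqrt p$ shows that $r\log(1+b/r)\ge n\tau/3$.

Take $r$ disjoint blocks of $b$ coordinates. In each block, give one uniformly chosen coordinate the value $r^{-1/2}$. Two independent draws from this prior have inner product $N/r$, where $N\sim\operatorname{Bin}(r,1/b)$.

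Expand the one-sample likelihood ratio in orthonormal Hermite polynomials, as $1+\sum_{j\ge1}\ell_j(y)h_j(z)$. Then $\sum_j\mathbb E\ell_j(Y)^2=D$. Under the null law, the product of the ratios for the two draws has expectation

$$1+\sum_{j\ge1}\mathbb E\ell_j(Y)^2\,(N/r)^j\le e^{DN/r}.$$

Since $nD/r\le\frac15\log(1+b/r)$, the divergence of the mixture from the null law satisfies

$$1+\chi^2\le\mathbb Ee^{nDN/r}\le\exp\Big\{\frac rb\big(e^{nD/r}-1\big)\Big\}\le e^{1/5}<\frac54.$$

The total variation distance is at most $\frac12\sqrt{\chi^2}\le\frac14$. □

*Proof of Theorem 3.5.* Let $Z'$ be a further independent standard normal variable, and let $Q_j$ be the law of $f_{1-j}(Z')+\sigma G$. In both models, $Y$ has the law of $f_0(Z)+f_1(Z')+\sigma G$. The two models therefore have the same null law.

By data processing and convexity of the $\chi^2$ divergence, in model $j$,

$$D\le\mathbb E\exp\big\{(f_j(Z)-f_j(Z'))^2/\sigma^2\big\}-1.$$

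By linear growth, the right side tends to zero as $\sigma\to\infty$. Choose $\sigma$ so that it is at most $\tau_0/15$ for both $j$. By Lemma D.1, the two mixtures are within total variation distance $1/2$. Every test between them thus has error probability at least $1/4$ under one of them. Apply this to the test that selects the link nearer to $\widetilde f$. □

*Proof of Theorem 4.2.* We obtain the two terms separately.

*The term $\tau$.* Let $a^2=\min(1,\tau)/15$. Compare $f(z)=az$, $\sigma^2=1$ with $f=0$, $\sigma^2=1+a^2$. The second model is the null law of the first, and $D=a^2$. Lemma D.1 gives a lower bound of order $\min(1,\tau)$.

If $s=1$, or if $n$ is bounded in terms of $K$, then $\tau$ is bounded below in terms of $K$ and we are done. So assume that $s\ge2$ and that $n$ is large. Constants below may depend on $K$.

*The prior.* We use the Varshamov–Gilbert bounds [15, Lemmas 4.7 and 4.10], with signs on a fixed support when $s$ is comparable to $p$. They provide $N$ unit vectors $\mathbf u$ that are $(s-1)$-sparse, orthogonal to $\mathbf e_1$, and at pairwise squared distance at least $1/2$, with

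$$\log N\ge c\,s\log(ep/s)\ge c_1n.$$

Let $\boldsymbol\beta^*=\sqrt{1-\theta^2}\,\mathbf e_1+\theta\mathbf u$, where $\mathbf u$ is uniform on this set and $\theta^2=\min(1/24,\,c_1/48)$. Take $\sigma=1$ and

$$f_\pm(z)=z\pm\omega^{-1}\sin(\omega z),\qquad \omega^2=64\,\theta^{-2}\log n.$$

These links are increasing and $2$-Lipschitz, and $\|f_+-f_-\|_\gamma^2\ge\omega^{-2}$. It suffices to show that the two mixtures are within total variation distance $1/2$.

We change the link one observation at a time, as in Lindeberg's method. Let $\mathbb P_j$ be the mixture in which the first $j$ observations use $f_+$ and the others use $f_-$. Under $\mathbb P_j$ and $\mathbb P_{j-1}$, the observations other than the $j$th have the same law, and they give the same posterior $\pi$ for $\boldsymbol\beta^*$. Let $\boldsymbol\beta,\boldsymbol\beta'$ be conditionally independent draws from $\pi$.

*The posterior is spread out.* Let $p_{\mathbf u}$ be the density of these $n-1$ observations given $\mathbf u$, and let $\bar p$ be its prior average. For unit variance normal densities whose means differ by $x$, we have $\int p_0^{3/2}p_1^{-1/2}=e^{3x^2/8}$. The links are $2$-Lipschitz, and any two indices are at distance at most $2\theta$. Thus

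$$\int p_{\mathbf u}^{3/2}p_{\mathbf u'}^{-1/2}\le\big(\mathbb Ee^{6\theta^2Z^2}\big)^n\le e^{12n\theta^2}.$$

Using convexity of $x\mapsto x^{-1/2}$,

$$\mathbb P(\boldsymbol\beta=\boldsymbol\beta')\le\mathbb E\sum_{\mathbf u}\pi(\mathbf u)^{3/2}=N^{-3/2}\sum_{\mathbf u}\int p_{\mathbf u}^{3/2}\bar p^{-1/2}\le N^{-1/2}e^{12n\theta^2}\le e^{-c_1n/4}. \tag{D.1}$$

*One replacement.* Put $d_y(z)=\varphi(y-f_+(z))-\varphi(y-f_-(z))$. Then $|d_y|\le1$ and $\mathbb E|d_y(Z)|\le Ce^{-y^2/8}$.

Given $\boldsymbol X_j$ and the other observations, the two conditional densities of $Y_j$ differ by the posterior mean of $d_y(\boldsymbol X_j^\top\boldsymbol\beta)$. We square this mean using two independent draws, as in [9]. By the Cauchy–Schwarz inequality,

$$\operatorname{TV}(\mathbb P_j,\mathbb P_{j-1})\le\frac12\int\Big(\mathbb E\,d_y(\boldsymbol X_j^\top\boldsymbol\beta)\,d_y(\boldsymbol X_j^\top\boldsymbol\beta')\Big)^{1/2}dy. \tag{D.2}$$

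Here $\boldsymbol X_j$ is independent of $(\boldsymbol\beta,\boldsymbol\beta')$.

If $\boldsymbol\beta\ne\boldsymbol\beta'$, their inner product lies in $[0,1-\theta^2/4]$. Given the two draws and $\boldsymbol X_j^\top\boldsymbol\beta$, the variable $Z'=\boldsymbol X_j^\top\boldsymbol\beta'$ is then normal with some variance $w\in[\theta^2/4,1]$. Fourier inversion gives

$$d_y(z)=\frac i\pi\int e^{-t^2/2}e^{it(z-y)}\sin\big(t\omega^{-1}\sin(\omega z)\big)\,dt.$$

The function $x\mapsto\sin(t\omega^{-1}\sin x)$ is smooth, periodic and odd. Its Fourier coefficients are bounded by one, and its constant term is zero. The conditional expectation of $d_y(Z')$ is therefore at most, in absolute value,

$$\frac1\pi\sum_{l\ne0}\int e^{-t^2/2-w(t+l\omega)^2/2}\,dt\le\sum_{l\ne0}e^{-\theta^2l^2\omega^2/16}\le Cn^{-4}.$$

Together with (D.1), this bounds the expectation in (D.2) by $Ce^{-y^2/8}(n^{-4}+e^{-c_1n/4})$. Summing over $j$,

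$$\operatorname{TV}(\mathbb P_n,\mathbb P_0)\le Cn\big(n^{-4}+e^{-c_1n/4}\big)^{1/2}\le\frac12$$

for large $n$. The risk is thus at least a constant multiple of $\omega^{-2}$, which is of order $1/\log n$. □
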